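# The price of exact inference for the smoothed median and other U-statistics

Claude

*Autonomous unpublished manuscript*

## Summary

Signed-rank tests and the smoothed sign test are exact under symmetry. Without symmetry one usually settles for the approximate levels given by the bootstrap. We ask how many observations it costs to remain exact. For any bounded $U$-statistic kernel we construct a randomised test whose size equals the nominal level, for every sample size and every distribution under which the kernel has mean zero. The test is monotone, and gives exact confidence intervals for the smoothed median of any continuous distribution. No test of the same level exceeds its power by more than $O(n^{-1})$, uniformly over one-sided alternatives bounded away from degeneracy. Under nonlattice and irreducibility conditions we then bound from below the deficiency of every exact test relative to the Neyman–Pearson test. The bound is sharp when a certain Fourier transform has only simple real zeros. It equals the cost of Studentising plus a term determined by those zeros, which can be positive even for smooth densities. For the Wilcoxon kernel at a continuous symmetric distribution this term vanishes, and the sharp bound at the 5% level is 0·84 of an observation.

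*Some key words:* Bootstrap; Deficiency; Matching polynomial; Rank methods; Similar test; Smoothed median; $U$-statistic.

## 1. Introduction

Brown, Hall & Young (2001) sought smoothed rank methods, with continuous $p$-values and with orderly confidence intervals at every level. Their smoothed median minimises $\sum_{i<j}\{(X_i-\theta)^2+(X_j-\theta)^2\}^{1/2}$, and they offered two forms of inference for it. Under symmetry, a sign-change test is exact. Without symmetry, but with a smooth density, the bootstrap has coverage error $o(n^{-1/2})$. The same division runs through rank methods generally: Studentised permutation tests are exact under an invariance assumption and asymptotically valid otherwise (Chung & Romano, 2013).

Finite-sample guarantees do not require invariance when the statistic is bounded. Schlag (2008) obtained them by random pairing and reduction to binomial tests. For a bounded mean, intervals having at least nominal coverage and first-order efficiency are given by Romano & Wolf (2000), Austern & Mackey (2022), Martinez-Taboada & Ramdas (2026) and Ming et al. (2026); see also Zhu & Duchi (2026). However, first-order efficiency allows an unbounded number of observations to be wasted. It says nothing at the orders for which the bootstrap is valued.

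The present paper measures the cost of exactness by the deficiency of Hodges & Lehmann (1970), that is, by the number of observations lost. We show that this number is bounded, and under regularity conditions we find its sharp value. The answer has an unexpected feature. An exact test must smooth its critical region so as to annihilate certain frequencies, as the randomised sign test does, and such frequencies can be present when nothing in the problem is discrete.

The smoothing operation is introduced in § 2 and applied to the smoothed median in § 3. The uniform power bound is proved in § 4. The main result, on deficiency, is stated in § 5 and illustrated in § 6. The longer proofs are in the Appendices.

## 2. An exact smoothing operation

Let $X_1,\dots,X_n$ be independent and identically distributed random vectors. Let $h$ be a symmetric measurable kernel of degree $m\le n$, with $|h|\le1$. Call a distribution $F$ *null* if $E_Fh=0$. A test is a function $T$ of the data with values in $[0,1]$, giving the probability of rejection. It is *exact* of size $\alpha$ if $E_FT=\alpha$ for every null $F$.

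Write $\Phi$ and $\phi$ for the standard normal distribution and density functions, and $z=\Phi^{-1}(1-\alpha)$. For $m$-subsets $I$ of $\{1,\dots,n\}$ put
$$a_I=\binom{n-1}{m-1}^{-1}h(X_I),\qquad S=\sum_Ia_I,\qquad V=\sum_{I\cap J\ne\emptyset}a_Ia_J,\qquad y=S-zV_+^{1/2}.$$
Under a null distribution $V$ is unbiased for $\operatorname{var}(S)$, so the usual asymptotic test rejects when $y>0$.

For a function $g$ of the array $a=(a_I)$, let $g^I$ be its value after every $a_J$ with $J\cap I\neq\emptyset$ has been set to zero. Define
$$\mathcal Sg=\sum_Ia_Ig^I.$$
Since $a_I$ and $g^I$ are independent, $\alpha+\mathcal Sg$ has mean $\alpha$ under every null distribution, for any bounded $g$. For $m=1$ this form is due to Hoeffding (1977), and Wijsman (1958) used a parametric analogue. The difficulty is to choose $g$ so that $\alpha+\mathcal Sg$ lies in $[0,1]$, is monotone and is close to $1(y>0)$, for all data.

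Consider the matching polynomial
$$Z(t)=\sum_{k\ge0}t^k\sum a_{I_1}\cdots a_{I_k},$$
the inner sum being over unordered collections of $k$ disjoint sets. It satisfies $\mathcal SZ(t)=Z'(t)$. Hence, for $\tau>0$, the functions
$$g_1=\alpha\int_0^\tau Z(t)\,dt,\qquad g_2=(1-\alpha)\int_{-\tau}^0Z(t)\,dt$$
satisfy
$$\alpha+\mathcal Sg_1=\alpha Z(\tau),\qquad \alpha+\mathcal Sg_2=1-(1-\alpha)Z(-\tau).\tag{1}$$
For large $V$, the first expression is nearly 0 when $y<0$ and the second is nearly 1 when $y>0$. Thus $g_1$ and $g_2$ are finite-sample versions of the two Mills ratios in the solution of the equation of Stein (1972). We join them smoothly. For $\Delta>0$ let
$$\chi(x)=\Phi(x/\Delta),\qquad \ell(x)=\Delta\log(1+e^{x/\Delta}),\qquad \eta(x)=\ell(x)-x\chi(x),$$
and put
$$g=\{1-\chi(y)\}g_1+\chi(y)g_2-\eta(y)/V,\qquad \tilde\pi=\alpha+\mathcal Sg.\tag{2}$$

This requires $V$ to be at least a large integer $N$. We shall see that always $V\ge-m^2$. Therefore append to the array $N+m^2$ independent random signs, each indexed by a new singleton set, and let $\pi_\alpha$ be the average of $\tilde\pi$ over these signs.

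**Theorem 1.** *Fix $m$ and $0<\alpha_0<\frac12$. There are constants $\tau,\Delta,N,C$, depending only on $m$ and $\alpha_0$, such that $\pi_\alpha$ is an exact test of size $\alpha$ for all $n\ge m$ and $\alpha_0\le\alpha\le1-\alpha_0$. It is continuous, and strictly increasing, in $\alpha$ and in each $a_I$. For all data,*
$$|\pi_\alpha-1(y>0)|\le Ce^{-|y|/C}.\tag{3}$$

The proof is in Appendix 1. In nondegenerate cases $S$ has standard deviation of order $n^{1/2}$, so by (3) the randomisation has the order of a continuity correction.

## 3. An exact smoothed sign test

Extend $\pi_\alpha$ by linear interpolation in $\alpha$ to $\pi_0=0$ and $\pi_1=1$. Let $U$ be uniform on $(0,1)$, independently of the data, and let $\hat\alpha$ solve $\pi_{\hat\alpha}=U$. Under every null distribution $\operatorname{pr}(\hat\alpha\le\alpha)=E\pi_\alpha=\alpha$. So $\hat\alpha$ is an exactly uniform $p$-value, continuous and decreasing in each $a_I$. This proves the following result.

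**Corollary.** *Let the kernel $h_\theta$ be bounded by 1 and nonincreasing in the real parameter $\theta$, and use the same $U$ for all $\theta$. For $0\le\alpha_1<\alpha_2\le1$, the set $\{\theta:\alpha_1<\hat\alpha(\theta)\le\alpha_2\}$ is an interval. If $E_Fh_{\theta_0}=0$, it covers $\theta_0$ with probability exactly $\alpha_2-\alpha_1$.*

The smoothed median corresponds to
$$h_\theta(x_1,x_2)=\frac{x_1+x_2-2\theta}{[2\{(x_1-\theta)^2+(x_2-\theta)^2\}]^{1/2}},\tag{4}$$
with $0/0=0$. The Corollary applies to every continuous $F$, without symmetry, a density or moments, and $\hat\alpha(\theta)$ is continuous in $\theta$ and in untied data. The kernel $\operatorname{sgn}(x_1+x_2-2\theta)$ similarly gives exact intervals for the Hodges–Lehmann parameter.

Monotonicity is not automatic for standardised statistics. Brown et al. (2001) derive it for their test from their Theorem 3, on the bivariate angle statistic, but that theorem fails as stated. For the points $(4,3)$ and $(300,400)$ their statistic $z_0$ equals 1·400 at $\mu=(0,0)$, equals 1·414 at $\mu=(1{\cdot}75,0)$, and tends to $-2^{1/2}$ further along the axis. We make no use of it.

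## 4. Power

For a distribution $G$, let $h_{1,G}(x)=E_Gh(x,X_2,\dots,X_m)-E_Gh$.

**Theorem 2.** *Let $\sigma_*>0$ and $\alpha_0\le\alpha\le1-\alpha_0$. There is a constant $C$, depending only on $m,\alpha_0,\sigma_*$, such that*
$$E_G\pi_\alpha\ge E_GT-C/n$$
*for every $G$ with $E_Gh>0$ and $E_Gh_{1,G}^2\ge\sigma_*^2$, and every test $T$ with $E_FT\le\alpha$ for all null $F$.*

The competitor $T$ may be designed with knowledge of $G$. We need a simple lemma.

**Lemma 1.** *Let $L=\sum\xi(X_i)$, where $|\xi|\le2$ and $\operatorname{var}\xi(X)\ge\sigma_*^2/2$. Let $R$ be a sum of terms each depending on at most $k<n$ observations. For $q\ge1$,*
$$\sup_xE\{|R|^q1(|L-x|\le1)\}\le C(k,q,\sigma_*)\,n^{-1/2}E|R|^q.$$

*Proof.* Divide the sample into $k+1$ nearly equal blocks, and let $E_j$ integrate out block $j$. Each term of $R$ misses a block, so $\prod_j(1-E_j)R=0$. Thus $R$ is a signed sum of $2^{k+1}-1$ conditional expectations of $R$, each independent of some block. Apply the Berry–Esseen bound to the part of $L$ from that block, and then Jensen's inequality. □

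*Proof of Theorem 2.* We may take $n$ large. If $E_Gh\ge C_1(n^{-1}\log n)^{1/2}$ with $C_1$ large, then Hoeffding's inequality and $|V|\le n$ give $y\ge n^{1/2}$ with probability at least $1-n^{-1}$. In that case (3) suffices.

Otherwise define $dF\propto\exp(-sh_{1,G})\,dG$. Since $E_Fh=E_Gh-msE_Gh_{1,G}^2+O(s^2)$, this distribution is null for some $s>0$ with $\delta=n^{1/2}s\le C(\log n)^{1/2}$. Unmarked expectations are now under $F$. Put $\xi=h_{1,G}-Eh_{1,G}$ and $L=\sum\xi(X_i)$.

The size-$\alpha$ Neyman–Pearson test $T^*$ of $F$ against $G$ rejects when $Y=L-c>0$, with randomisation when $Y=0$. By the Berry–Esseen bound, $c=z(nE\xi^2)^{1/2}+O(1)$. The likelihood ratio is $\Lambda e^{sY}$, where $\Lambda=e^{sc}(Ee^{s\xi})^{-n}\le\exp(C\delta-\delta^2/C)$. As in Bickel et al. (1981), any test $T'$ with $ET'=\alpha$ satisfies
$$E_G(T^*-T')=\Lambda E\{|T^*-T'|\,|e^{sY}-1|\}.\tag{5}$$
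It is enough to bound (5) for $T'=\pi_\alpha$.

Let $R_1=S-L$ and $R_2=n^{-1/2}(V-nE\xi^2)$. We have $\sup|\xi-h_{1,F}|=O(s)$ and $EV=nEh_{1,F}^2+O(1)$. Changing one observation changes $V$ by $O(1)$. Moment bounds for degenerate $U$-statistics (Serfling, 1980, Ch. 5) and the bounded differences inequality therefore give $E|R_j|^q\le C_q(1+\delta)^q$.

With $R=1+|R_1|+|R_2|$ we have $|y-Y|\le CR$. Hence (3) implies, for every $q$,
$$|T^*-\pi_\alpha|\le C_q\{R/(1+|Y|)\}^q.\tag{6}$$
On $Y\le1/s$ we have $|e^{sY}-1|\le2s|Y|$. Take $q=3$ in (6), and sum the bound of Lemma 1 over unit intervals of $Y$. This part of (5) is at most $C\Lambda sn^{-1/2}(1+\delta)^3\le C/n$.

The likelihood ratio has $L^2$ norm at most $e^{C\delta^2}\le n^{C}$. By the Cauchy–Schwarz inequality, the part with $Y>1/s$ is at most $C_qn^C\{s(1+\delta)\}^q$. This is $o(n^{-1})$ for large $q$. □

## 5. The sharp deficiency

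We now identify the constant. Fix $\alpha$ and a null distribution $F$, and write $h_1=h_{1,F}$ and $\sigma_1^2=Eh_1^2$. For bounded complex functions $u$ define
$$H(u)=E\{h(X_1,\dots,X_m)u(X_1)\cdots u(X_m)\},\qquad A(\omega)=H(e^{i\omega h_1}).$$
We use two conditions.

*Condition 1.* The variable $h_1(X)$ is nonlattice: $|Ee^{i\omega h_1(X)}|<1$ for all real $\omega\ne0$.

*Condition 2.* On the complex span of some finite set of bounded real functions, $H$ is an irreducible polynomial.

Condition 2 follows from Condition 1 when $m=1$. When $m=2$ it holds if the integral operator with kernel $h$ has rank at least 3 on $L^2(F)$.

Fix $\delta>0$ and consider the alternatives $dG_n\propto e^{sh_1}dF$, where $s=\delta/(\sigma_1n^{1/2})$. These approach $F$ in the least favourable direction. Let $T^*$ be the size-$\alpha$ Neyman–Pearson test of $F$ against $G_n$. Its limiting power is $\Phi(\delta-z)$, and discarding $d$ observations multiplies $\delta$ by $(1-d/n)^{1/2}$. The deficiency of a test $T$ is accordingly
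$$\operatorname{def}_n(T)=\frac{2n\,E_{G_n}(T^*-T)}{\delta\,\phi(z-\delta)}.$$

The answer has two terms. For the first, let $\mu_j=E(h_1/\sigma_1)^j$. Let $B$ be the operator on $L^2(F)$ with kernel
$$(m-1)\{Eh(x_1,x_2,X_3,\dots,X_m)-h_1(x_1)-h_1(x_2)\},$$
with $B=0$ if $m=1$. Let $\Pi$ project orthogonally to $1$ and $h_1$. With the Hilbert–Schmidt norm, put
$$d_0=\frac{z^2}{4}(\mu_4-\mu_3^2-1)+\frac{\|\Pi B\Pi\|^2}{2\sigma_1^2}.$$

For the second term, let $p_0(x)=1(x>0)$. Call a measurable $p:\mathbb R\to[0,1]$ a *profile* if $\int(1+|x|)|p-p_0|<\infty$, and define
$$\operatorname{mean}(p)=\int(p_0-p),\qquad \operatorname{var}(p)=\int2x(p_0-p)\,dx-\operatorname{mean}(p)^2,$$
$$\hat p(\omega)=1+i\omega\int e^{i\omega x}(p_0-p)\,dx.$$
If $p$ is a distribution function, these are its mean, variance and characteristic function. For any profile they transform in the usual way under translation and convolution. Let $\Omega$ be the set of simple real zeros of $A$ other than 0, and put
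$$v=\inf\{\operatorname{var}(p):\hat p(\omega)=0\text{ for all }\omega\in\Omega\}.$$
If $\Omega$ is empty then $v=0$. If $\omega\in\Omega$ then $v\ge1/(2\omega^2)$, because a centred profile with $\hat p(\omega)=0$ has $\int|p-p_0|\ge1/|\omega|$ and $\operatorname{var}(p)\ge\frac12(\int|p-p_0|)^2$.

**Theorem 3.** *Let $0<\alpha<1$ and $\delta>0$, and let the null distribution $F$ satisfy Conditions 1 and 2.*

(a) *Every sequence of exact tests $T_n$ of size $\alpha$ satisfies*
$$\liminf_{n\to\infty}\operatorname{def}_n(T_n)\ge d_0+v/\sigma_1^2.$$

(b) *There are exact tests $T_n^K$ of size $\alpha$, for $K=1,2,\dots$, not depending on $F$ or $\delta$, such that, if $A$ has no multiple real zero,*
$$\lim_{K\to\infty}\lim_{n\to\infty}\operatorname{def}_n(T_n^K)=d_0+v/\sigma_1^2.$$

(c) *The Studentised test that rejects for large $y$, with its critical value chosen to give size $\alpha$ at this particular $F$, has deficiency tending to $d_0$.*

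The test in (c) is what a bootstrap calibration of $y$ would deliver if it made no error. Thus $d_0$ is the price of Studentising, and $v/\sigma_1^2$ is the price of exactness. With normal moments and $B=0$, the formula for $d_0$ gives $z^2/2$, the deficiency of Student's test found by Hodges & Lehmann (1970).

The proof is in Appendix 2. The zeros of $A$ enter through the next lemma. Continuation into the complex domain is a classical device for parametric similar tests (Linnik, 1968).

**Lemma 2.** *Assume Conditions 1 and 2. If $T$ is exact of size $\alpha$, and $u$ is a bounded complex function with $H(u)=0$, then*
$$Q(u)\equiv E\Big\{(T-\alpha)\prod_{i=1}^nu(X_i)\Big\}=0.$$

*Proof.* Enlarge the space in Condition 2 to contain $1$, $h_1$ and the real and imaginary parts of $u$. The form $H$ remains irreducible, since homogeneous factors would restrict to factors. Its real zeros near the function $1$ are multiples of null densities, so the homogeneous polynomial $Q$ vanishes at them. The derivative of $H$ at $1$ in the direction $h_1$ is $m\sigma_1^2\ne0$. Hence the zero set is locally the graph of an analytic function, and $Q$ also vanishes at the complex points of this graph. Those points are Zariski dense in the irreducible hypersurface $H=0$. □

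## 6. Examples

*Example 1: Wilcoxon's kernel.* Let $h=\operatorname{sgn}(x_1+x_2)$, with $F$ continuous and symmetric about 0. Then $h_1(X)$ is uniform on $(-1,1)$, and $h=\operatorname{sgn}\{h_1(X_1)+h_1(X_2)\}$ almost surely. The kernel has infinite rank. Direct integration gives
$$A(\omega)=i(2\omega-\sin2\omega)/(2\omega^2),$$
whose only real zero is the simple zero at the origin. So $v=0$.

Also $\sigma_1^2=\frac13$, $\mu_3=0$, $\mu_4=\frac95$, $\|B\|^2=\frac13$ and $Bh_1=\frac16-\frac12h_1^2$. It follows that $\|\Pi B\Pi\|^2=\frac13-\frac2{15}=\frac15$. The sharp deficiency is therefore
$$z^2/5+3/10,$$
which is 0·84 when $\alpha=0{\cdot}05$. A test can be exact at every null distribution, symmetric or not, and yet at such $F$ lose asymptotically less than one observation to a test that knows both $F$ and $G_n$.

*Example 2: The smoothed median.* Take (4) with $\theta=0$, and let $F$ be the equal mixture of $N(-1,\epsilon^2)$ and $N(1,\epsilon^2)$. Condition 1 holds because $h_1$ is strictly increasing. Condition 2 holds because the determinant of the kernel at the points $1,-1,x$ tends to $-1$ as $x\downarrow0$.

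By symmetry $A/i$ is real on the real axis. As $\epsilon\to0$ it converges to $\frac12\sin\omega$, locally uniformly in the complex plane. For small $\epsilon$ it therefore has a simple real zero near $\pi$, and $v>0$. This $F$ meets all the smoothness conditions of Brown et al. (2001), but every exact sequence of tests is strictly deficient relative to the perfectly calibrated Studentised test.

Two limitations should be noted. We have not evaluated the constants in Theorem 1, and make no claim about power in small samples. Also, the tests in Theorem 3(b) need not be monotone; for the monotone test of Theorem 1 we have proved that the deficiency is bounded, not that it is minimal.

## Appendix 1

### Proof of Theorem 1

The constants $\tau$, $\Delta$ and $N$ are chosen in that order. Other constants depend only on $m$ and $\alpha_0$, unless marked with $\Delta$.

*Step 1: The matching polynomial.* Give each $m$-subset the weight $w_I=\binom{n-1}{m-1}^{-1}$, and each appended singleton the weight 1. Put
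$$b_i=\sum_{I\ni i}a_I,\qquad M_{ij}=\sum_{I\ni i,j}w_I\ \ (i\ne j),\qquad M_{ii}=0.$$
Then $\sum_{I\ni i}w_I=1$ and $\sum M_{ij}^2\le m^2$. Moreover
$$\Big|\sum b_i^2-V\Big|=\Big|\sum_{I,J}(|I\cap J|-1)_+\,a_Ia_J\Big|\le\sum M_{ij}^2,\tag{A1}$$
so $V\ge-m^2$ for real arrays.

We shall move one entry $a_J$ in a complex disc of radius 1, and so we increase $w_J$ by 1. Afterwards $\sum_{I\ni i}w_I\le2$ and $\sum M_{ij}^2\le4m^2$, and $M$ has operator norm at most $2m$. For arrays write $\|x\|^2=\sum w_I|x_I|^2$.

**Lemma 3.** *There is $\tau_0>0$ such that $Z(t)\neq0$ for all complex $|t|\le\tau_0$ and $|a_I|\le w_I$. With $r_I=Z^I(t)/Z(t)$ and $\bar\sigma^2=1+\sum|b_i|^2$,*
$$|r_I|\le C,\qquad \|r-1\|\le C\bar\sigma,\qquad \Big|\sum a_I(r_I-1)\Big|\le C\bar\sigma^2.$$

*Proof.* The first part is Dobrushin's induction; see Scott & Sokal (2005). For a set $P$ of indices and $i\notin P$, let $q_i(P)=Z^{P\cup\{i\}}/Z^P$. Then
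$$1/q_i(P)=1+t\sum_{I\ni i,\ I\cap P=\emptyset}a_IZ^{P\cup I}/Z^{P\cup\{i\}}.\tag{A2}$$
Each ratio on the right is a product of factors $q_k$, for $k\in I\setminus\{i\}$, at sets larger than $P$. If $|t|\le2^{-m-1}$, downward induction on $P$ gives $Z^P\ne0$ and $|1/q_i(P)-1|\le\frac12$. In particular $|r_I|\le2^m$.

Let $c_{ij}$ be the maximum of $|q_i(P\cup\{j\})-q_i(P)|$ over $P\not\ni i,j$, with $c_{ii}=0$. Comparing (A2) for $P$ and for $P\cup\{j\}$ gives
$$c_{ij}\le C|t|\Big(M_{ij}+\sum_kM_{ik}c_{kj}\Big).$$
Taking Frobenius norms shows that $\sum c_{ij}^2\le C$ if $\tau_0$ is small.

Put $u_i=q_i(\emptyset)-1$ and $\varepsilon_I=|r_I-\prod_{i\in I}(1+u_i)|$. Then $\varepsilon_I\le C\sum_{i,j\in I}c_{ij}$, so
$$\varepsilon_I\le C,\qquad \sum w_I\varepsilon_I\le C\sum M_{ij}c_{ij}\le C,\qquad |r_I-1|\le C\sum_{i\in I}|u_i|+\varepsilon_I.$$
By (A2), $u_i=-t\sum_{I\ni i}a_Ir_I$. Therefore
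$$|u_i|\le C|t|\Big(|b_i|+|u_i|+\sum_kM_{ik}|u_k|+\sum_{I\ni i}w_I\varepsilon_I\Big).$$
For small $\tau_0$ this gives $\sum|u_i|^2\le C\bar\sigma^2$, and hence the second bound. Expanding the product gives
$$\sum a_I(r_I-1)=\sum b_iu_i+O\Big(1+\sum|u_i|^2\Big),$$
and hence the third. □

Let $D_I=S-S^I$ and $\Gamma_I=V-V^I$, and note that $\sum a_ID_I=V$. The first terms of the Taylor series are
$$\log Z(t)=tS-\tfrac12t^2V+t^3\kappa+\cdots,\qquad r_I=1-tD_I+\tfrac12t^2(D_I^2+\Gamma_I)+\cdots,$$
which defines $\kappa$. Also $(\log Z)'=\sum a_Ir_I$ and $\partial\log Z/\partial a_I=tr_I$. Lemma 3 and Cauchy's estimates show that $D_I$, $\Gamma_I$, $\partial V/\partial a_I$ and $\partial\kappa/\partial a_I$ are bounded. For $|t|\le\tau_0/2$ they also give
$$\begin{gathered}\log Z(t)=tS-\tfrac12t^2V+t^3\kappa+O(|t|^4\bar\sigma^2),\qquad |\kappa|+\Big|\sum a_I\Gamma_I\Big|\le C\bar\sigma^2,\\ \|D\|+\|\Gamma\|\le C\bar\sigma,\qquad \|r-1+tD\|\le C|t|^2\bar\sigma.\end{gathered}\tag{A3}$$

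*Step 2: Expansion of $g_1-g_2$.* Fix a real array with $V=\sigma^2\ge N$, and a real $z$. Call the resulting value of $y$ its base value $y^\circ$, and put $\mathcal E=\exp(-|y^\circ|/\Delta)$. Now let $a_J$ and $z$ vary in complex discs of radii $1$ and $1/\sigma$, with $\alpha=1-\Phi(z)$. All estimates in Steps 2 and 3 are uniform on these discs. There $V=\sigma^2+O(1)$, $\bar\sigma^2=\sigma^2+O(1)$ by (A1), and $y=y^\circ+O(1)$.

Put $\gamma_I=y-y^I$. Then $\gamma_I=D_I-\frac12zV^{-1/2}\Gamma_I+O(\sigma^{-3}|\Gamma_I|^2)$, so (A3) gives
$$|\gamma_I|\le C,\qquad \|\gamma-D\|\le C,\qquad \sum a_I\gamma_I=V+O(\sigma).\tag{A4}$$

Choose $\tau\le\min(\frac12,\tau_0/2)$ so that $|\log Z(t)-tS+\frac12t^2V|\le t^2\sigma^2/8$ for real $|t|\le\tau$. Write
$$Z(t)=\exp(tzV^{1/2}-\tfrac12t^2V)\exp\{ty+t^3\kappa+O(t^4\sigma^2)\}.$$
Applying $\alpha\int_0^\infty-(1-\alpha)\int_{-\infty}^0$ to $u^je^{zu-u^2/2}$ gives $0,\,1,\,z,\,z^2+2$ for $j=0,1,2,3$. Expand the second exponential using $|e^x-1-x|\le|x|^2e^{|x|}$, and note that the Gaussian integrals beyond $\pm\tau$ are exponentially small. With $d=g_1-g_2$ and the bounded quantity $\beta=(z^2+2)\kappa/V$, we obtain
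$$d=(y+\beta)/V+O(\sigma^{-3}e^{|y|}).$$
In the same way,
$$\alpha\int_0^\tau tZ-(1-\alpha)\int_{-\tau}^0tZ=V^{-1}+O(\sigma^{-3}e^{|y|}),\qquad \int_{-\tau}^\tau t^2|Z|=O(\sigma^{-3}e^{|y|}).$$
Since $Z^I=r_IZ$, these estimates with (A3) and (A4) yield
$$d^I=(y+\beta-\gamma_I)/V+\epsilon+\epsilon_I,\qquad \sigma|\epsilon|+\|(\epsilon_I)\|\le C\sigma^{-2}e^{|y|}.\tag{A5}$$

*Step 3: Expansion of the test.* Take $\Delta\ge1/\tau$, and so large that all arguments below lie within $\Delta$ of $y^\circ$. The functions $\chi,\ell,\eta$ are analytic there. Let $f=\ell'$, a logistic distribution function. Then $f-\chi=O(\mathcal E)$. For $1\le j\le3$, both $f^{(j)}$ and $\chi^{(j)}$ are $O(\Delta^{-j}\mathcal E)$. Also $\eta$, $\eta'$ and $e^{|y|}\chi^{(j)}$ are $O_\Delta(\mathcal E)$.

Omitting the argument $y$, we have from (1) and (2)
$$\tilde\pi=\chi+\alpha(1-\chi)Z(\tau)-(1-\alpha)\chi Z(-\tau)-\sum a_I(\chi^I-\chi)d^I-\sum a_I\eta^I/V^I.$$
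We make three simplifications, each with error $O_\Delta(\mathcal E/\sigma)$.

(i) The terms in $Z(\pm\tau)$ may be dropped, because $|Z(\pm\tau)|\le C\sigma^{-1}\exp(\pm\tau y^\circ)$.

(ii) The errors in (A5) may be dropped. Indeed, Taylor expansion and (A4) give
$$\|(\chi^I-\chi)\|=O_\Delta(\sigma\mathcal Ee^{-|y|}),\qquad \sum a_I(\chi^I-\chi)=O_\Delta(\sigma^2\mathcal Ee^{-|y|}),$$
and the Cauchy–Schwarz inequality applies.

(iii) We may replace $V^I$ by $V$. This follows from (A3), since $1/V^I-1/V=\Gamma_I/V^2+O(\sigma^{-6}|\Gamma_I|^2)$ and $\eta^I=\eta+O_\Delta(|\gamma_I|\mathcal E)$.

Put $\Psi=\ell+\beta\chi$. Then
$$(y+\beta-\gamma_I)(\chi^I-\chi)+\eta^I=\Psi(y-\gamma_I)-\Psi(y)+\gamma_I\chi+\eta.$$
Since $S=y+zV^{1/2}$, it follows that
$$\tilde\pi=\chi-V^{-1}\sum a_I\{\Psi(y-\gamma_I)-\Psi(y)+\gamma_I\chi\}-y\eta/V+O_\Delta(\mathcal E/\sigma).\tag{A6}$$
The term in braces equals
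$$-\gamma_I(f-\chi+\beta\chi')+\tfrac12\gamma_I^2f'+O(|\gamma_I|^2\Delta^{-2}\mathcal E).$$
Let $\beta_1=\sum a_ID_I^2/(2V)$, which is bounded. Using (A4) we conclude that
$$\tilde\pi=f+\beta\chi'-\beta_1f'-y\eta/V+\mathcal R,\qquad |\mathcal R|\le(C\Delta^{-2}+C_\Delta\sigma^{-1})\mathcal E,\tag{A7}$$
where $\mathcal R$ is analytic on the discs.

*Step 4: Monotonicity and range.* Work at the real base point, and let $\partial$ denote either $\partial/\partial a_J$ or $-\sigma^{-1}\partial/\partial z$. By Cauchy's estimate, $\partial\mathcal R$ obeys the bound in (A7). We have $\partial y=1+O(1/\sigma)$ and $\partial V=O(1)$. Both $\partial\beta$ and $\partial\beta_1$ are $O(1/\sigma)$; for the latter, note that
$$\frac{\partial}{\partial a_J}\sum a_ID_I^2=D_J^2+2\sum_{I\cap J\ne\emptyset}a_ID_I=O(1).$$

The function $\eta$ is positive and even, and $\eta'(x)/\eta(x)\to-1/\Delta$ as $x\to\infty$. So $-(y\eta)'\ge|y|\eta/(2\Delta)$ when $|y|\ge C\Delta$. In that range $\partial(-y\eta/V)\ge0$ if $N$ is large, and elsewhere it is $O_\Delta(\sigma^{-2}\mathcal E)$. Since $f'\ge\mathcal E/(4\Delta)$,
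$$\partial\tilde\pi\ge\{(8\Delta)^{-1}-C\Delta^{-2}-C_\Delta\sigma^{-1}\}\mathcal E>0,$$
once $\Delta$ and then $N$ are large enough.

The term $-y\eta/V$ is uniformly small and has the sign opposite to that of $y$. So (A7) also gives
$$\min(\tilde\pi,1-\tilde\pi)\ge\mathcal E/4,\qquad |\tilde\pi-1(y>0)|\le C_\Delta(1+|y|)\mathcal E.\tag{A8}$$
Appending the signs ensures that $V\ge N$, and changes $y$ by a bounded amount. Each sign has mean zero and is independent of the rest of the array, so $\tilde\pi$ still has null mean $\alpha$. Averaging over the signs proves Theorem 1. □

We record a by-product, for the original array with $V\ge N$. Let $\bar\Psi(x)$ be the average of $\Psi(x+\varepsilon)$, where $\varepsilon$ is the sum of the appended signs. Define
$$\mathcal D\Theta(x)=V^{-1}\sum a_I\{\Theta(x)-\Theta(x-D_I)\}.$$
If $\Theta'$ and $\Theta''$ are bounded then, by (A4), replacing $D_I$ by $\gamma_I$ changes this by $O(V^{-1/2})$. Hence (A6), and the argument for (iii), give uniformly
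$$\pi_\alpha=\mathcal D\bar\Psi(y)+O(V^{-1/2}),\qquad -\mathcal S\{\Theta(y)/V\}=\mathcal D\Theta(y)+O(V^{-1/2}),\tag{A9}$$
the second for each fixed smooth $\Theta$ of compact support.

## Appendix 2

### Proof of Theorem 3

Write $\pi=\pi_\alpha$, and use the notation of § 4 with $\xi=h_1$. Passing to subsequences, we may assume that the bounded sequence $c-z\sigma_1n^{1/2}$ converges. Our conclusions will not depend on its limit.

*Step 1: Local limits.* Let $e_0=h_1/\sigma_1,e_1,e_2,\dots$ be bounded functions forming an orthonormal basis of the centred part of $L^2(F)$. Put
$$W_{nj}=n^{-1/2}\sum_ie_j(X_i),\qquad W_n=(W_{nj})_{j\ge1},\qquad \nu_n=\sigma_1n^{1/2}/\phi(z).$$
Let $W$ be a sequence of independent standard normal variables. For continuous $q$ of compact support, and bounded continuous $b$,
$$\nu_nE\{q(Y)b(W_n)\}\to Eb(W)\int q.\tag{A10}$$

This is the usual nonlattice local limit argument (Breiman, 1968, Ch. 10). First let $b(w)=e^{it\cdot w}$ with $t$ finitely supported, and let $q$ be integrable with compactly supported Fourier transform. In the inversion integral, Condition 1 makes frequencies outside any neighbourhood of zero exponentially negligible, and the normal approximation near zero gives (A10). Now apply this to $q_0(x)e^{i\omega x}$, where $q_0$ is a strictly positive function of this type, and use the continuity theorem.

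Say that tests $T_n$ have limit $p(x,w)$ if, for all $q$ and $b$ as in (A10),
$$\nu_nE\{T_nq(Y)b(W_n)\}\to E\int p(x,W)q(x)b(W)\,dx.$$
The measures involved are dominated by those in (A10). So every sequence of tests has a subsequence with a limit, and $0\le p\le1$.

Suppose that $ET_n=\alpha$. Since $\Lambda\to\phi(z-\delta)/\phi(z)$, identity (5) becomes
$$\sigma_1^2\operatorname{def}_n(T_n)=\{2+o(1)\}\,\nu_nE\{|T^*-T_n|\,|e^{sY}-1|/s\}.\tag{A11}$$
If the deficiencies are bounded, truncating $Y$ shows that $p(\cdot,W)$ is almost surely a profile, and that
$$\liminf\sigma_1^2\operatorname{def}_n(T_n)\ge E\big[\operatorname{mean}\{p(\cdot,W)\}^2+\operatorname{var}\{p(\cdot,W)\}\big].\tag{A12}$$

Suppose in addition that $T_n$ satisfies a bound of the form (3). The estimates following (6) show that $|Y|>x_0$ contributes $O(1/x_0)+o(1)$ to (A11). Then (A12) holds with a limit and with equality. Moreover $E\operatorname{mean}\{p(\cdot,W)\}=0$, because $T_n$ and $T^*$ have the same size.

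*Step 2: The limit of $\pi$.* Let $B_{jk}=\langle e_j,Be_k\rangle$. By Hoeffding's decomposition, the differences
$$R_1-\tfrac12\sum_{0\le j,k\le K}B_{jk}\{W_{nj}W_{nk}-1(j=k)\},\qquad R_2-\sum_{0\le j\le K}\langle h_1^2+2Bh_1,e_j\rangle W_{nj}$$
tend to zero in $L^2$ as $n\to\infty$ and then $K\to\infty$. By Lemma 1 they are negligible also under the measures in (A10). For bounded $Y$ we have $W_{n0}\to z$. For bounded $R_2$,
$$y=Y+R_1-zR_2/(2\sigma_1)+\text{const}+o(1).$$
The terms in $B_{0j}$ cancel. So, jointly with (A10), $y$ converges to $x-\rho(W)$, where
$$\rho(W)=\text{const}+\frac z{2\sigma_1}\sum_{j\ge1}\langle h_1^2,e_j\rangle W_j-\frac12\sum_{j,k\ge1}B_{jk}\{W_jW_k-1(j=k)\}.$$
The variance of $\rho(W)$ is $\sigma_1^2d_0$. By Step 1, tests of size $\alpha$ that satisfy a bound (3) and have a limit of the form $p\{x-\rho(w)\}$ obey
$$\operatorname{def}_n(T_n)\to d_0+\operatorname{var}(p)/\sigma_1^2.\tag{A13}$$

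Define
$$\zeta(t)=(m\sigma_1^2)^{-1}E\big[h\cdot1\{h_1(X_1)+\cdots+h_1(X_m)>t\}\big].$$
For $m=1$ this is the zero-bias density of Goldstein & Reinert (1997). In general it is supported in $[-m,m]$ and has integral 1, and its Fourier transform is $A(\omega)/(i\omega m\sigma_1^2)$.

By Hoeffding's inequality, the following statements hold outside events of probability $o(n^{-1})$. First, $V/n\to\sigma_1^2$ and $\max_I|D_I-\sum_{i\in I}h_1(X_i)|\to0$. Secondly, $\beta$ converges to a constant, since $\kappa/n$ is a bounded $U$-statistic up to $O(n^{-1})$. Consequently $\mathcal D\Theta\to\Theta'*\zeta$, locally uniformly, for each Lipschitz $\Theta$.

By (A9), $\pi$ has limit $p_*\{x-\rho(w)\}$, where $p_*=\bar\Psi'*\zeta$ with the limiting value of $\beta$. Thus $\hat p_*$ vanishes on $\Omega$. The local limit of $y$ charges every interval, so (A8) gives
$$\min\{p_*(x),1-p_*(x)\}\ge C^{-1}e^{-|x|/\Delta}.\tag{A14}$$

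*Step 3: Proof of (a).* We may pass to a subsequence along which the deficiency tends to its lower limit, assumed finite, and $T_n$ has a limit $p$.

Fix $\omega\in\Omega\cup\{0\}$ and a finitely supported real $t$. The zero of $A$ at $\omega$ is simple; at the origin, $A'(0)=im\sigma_1^2$. The implicit function theorem gives complex $\omega_n=\omega+O(n^{-1/2})$ such that $H(u)=0$ for
$$u=\exp\Big(i\omega_nh_1+in^{-1/2}\sum_{j\ge1}t_je_j\Big).$$
Apply Lemma 2 to $T_n$ and to $\pi$, and subtract. This gives
$$\nu_nE\{(T_n-\pi)e^{i\omega_nY}e^{it\cdot W_n}\}=0.\tag{A15}$$

To pass to the limit, use $|T_n-\pi|\le|T_n-T^*|+|\pi-T^*|$ and $|e^{i\omega_nY}|\le\exp(Cn^{-1/2}|Y|)$. Note also that $|e^{sY}-1|/s\ge\frac12\min(|Y|,1/s)$. For $x_0<|Y|\le n^{1/2}(\log n)^{3/4}$, therefore,
$$|e^{i\omega_nY}|\le\{C/x_0+o(1)\}\,|e^{sY}-1|/s.$$
Both tests have bounded deficiency, so by (A11) this range contributes $O(1/x_0)+o(1)$ to (A15). Larger values of $|Y|$ contribute $o(1)$, by Hoeffding's inequality. Hence
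$$E\Big(e^{it\cdot W}\int\big[p(x,W)-p_*\{x-\rho(W)\}\big]e^{i\omega x}\,dx\Big)=0.$$

This holds for every $t$, so the inner integral vanishes almost surely. It does so simultaneously for all $\omega$ in the countable set $\Omega\cup\{0\}$. Taking $\omega=0$ gives
$$\operatorname{mean}\{p(\cdot,W)\}=\operatorname{mean}(p_*)+\rho(W).$$
The other values show that the transform of $p(\cdot,W)$ vanishes on $\Omega$, so $\operatorname{var}\{p(\cdot,W)\}\ge v$. Part (a) now follows from (A12).

*Step 4: Approximation of profiles.* Assume that $A$ has no multiple real zero, and let $\epsilon>0$. We claim that there is a smooth $\Theta$ of compact support such that
$$0<p_*+\Theta'*\zeta<1,\qquad \operatorname{var}(p_*+\Theta'*\zeta)=\operatorname{var}(p_*)+2\int\Theta<v+\epsilon.\tag{A16}$$
The equality is integration by parts, and holds for any rapidly decreasing $\Theta$.

Choose a profile $p$ with $\hat p=0$ on $\Omega$ and $\operatorname{var}(p)<v+\epsilon/2$, translated to have the mean of $p_*$. By mixing in a little of $p_*$, we may suppose it bounded away from 0 and 1 on $[-1,1]$. Let $k$ be a symmetric Schwartz probability density with variance below $\epsilon/2$, whose Fourier transform has compact support. That support contains only finitely many points of $\Omega$.

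Replace $p$ by $p_0$ outside a long interval. Restore its mean, and the zeros of $\hat p$ at those finitely many points, by adding a small real trigonometric polynomial on $[-1,1]$. Then convolve with $k$. The resulting profile $p_1$ has variance below $v+\epsilon$.

The transform $\hat p_1$ is smooth, has compact support and vanishes on $\Omega$. The real zeros of the transform of $\zeta$ are simple, so the quotient of the two transforms is smooth with compact support. Hence $p_1=\psi*\zeta$, where $\psi'$ is a Schwartz function, $\psi(-\infty)=0$ and $\psi(\infty)=1$. Equality of the means gives $\int(\psi-\bar\Psi')=0$. Therefore $p_1=p_*+\Theta_0'*\zeta$ for a Schwartz function $\Theta_0$.

It remains to truncate. Let $\lambda$ be smooth with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For large $r$ put
$$\Theta_1(x)=\lambda(x/r)\Theta_0(x),\qquad \Theta_2(x)=\tfrac12\{\bar\Psi(x+3r)+\bar\Psi(x-3r)\}-\bar\Psi(x).$$
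The function $p_*+\Theta_1'*\zeta$ is uniformly within $O(r^{-4})$ of $p_1$, and equals $p_*$ for $|x|>2r+m$. The function $p_*+\Theta_2'*\zeta$ is the average of $p_*(x\pm3r)$. It lies in $[\frac14,\frac34]$ for $|x|\le2r+m$, and has variance $\operatorname{var}(p_*)+9r^2$.

So, for large $r$, the mixture $\Theta_3=(1-r^{-3})\Theta_1+r^{-3}\Theta_2$ gives a profile $p_3$ that has variance below $v+\epsilon$ and satisfies a bound of the form (A14). Both $\Theta_3$ and $\Theta_3'$ are $O(e^{-|x|/\Delta})$. Finally take $\Theta(x)=\lambda(x/r')\Theta_3(x)$. Then
$$p_*+\Theta'*\zeta=\lambda(x/r')p_3+\{1-\lambda(x/r')\}p_*+O(e^{-|x|/\Delta}/r'),$$
and (A16) holds for large $r'$.

*Step 5: Proof of (b).* Fix a countable family of smooth compactly supported functions which, for each integer $r$, is uniformly dense among those supported in $[-r,r]$ by members with the same support restriction. Given $K$, label its first $K$ members $\Theta_1,\dots,\Theta_K$ in increasing order of their integrals. Suppose that $\Theta_k$ is supported in $[-r_k,r_k]$.

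For $V\ge N$ let $P_k=\mathcal D\bar\Psi+\mathcal D\Theta_k$, with the sample value of $\beta$. Let $\epsilon_k$ be the minimum of $\min(P_k,1-P_k)$ over $|x|\le r_k+m$. Write $[x]$ for the point of $[0,1]$ nearest to $x$, and put
$$t_k=[K\epsilon_k-1]\,[n^{-3/4}V-1],\qquad \lambda_k=t_k\prod_{j<k}(1-t_j),$$
$$T_n^K=\pi-\mathcal S\Big\{\sum_k\lambda_k\Theta_k(y)/V\Big\}.$$
The expression in braces is taken as zero when $V\le n^{3/4}$. By construction $T_n^K$ has mean $\alpha$ under every null distribution. We must check that it lies in $[0,1]$.

For large $n$, $T_n^K=\pi$ unless $V\ge\frac12n^{3/4}$ and $|y|\le C_K$. Consider an array satisfying these inequalities. Deleting a set $I$ changes $V$ and $\kappa$ by $O(1)$, and $\sum_Jw_J|D_J-D_J^I|=O(1)$. So it changes $P_k$ by $O(1/V)$, and $\lambda_k$ by $O(n^{-3/4})$. Since $\sum|a_I|\le n$, (A9) gives
$$T_n^K=\Big(1-\sum\lambda_k\Big)\pi+\sum\lambda_k\{\pi+\mathcal D\Theta_k(y)\}+o(1),$$
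uniformly over such arrays.

By (A8), $\pi$ is bounded away from 0 and 1 here. If $|y|>r_k+m$, the $k$th term in braces equals $\pi$. Otherwise it equals $P_k(y)+o(1)$, and $K^{-1}\le P_k(y)\le1-K^{-1}$ whenever $\lambda_k>0$. Thus $T_n^K$ is an exact test for all sufficiently large $n$. For the remaining $n$, redefine it to be $\pi$.

The test $T_n^K$ satisfies a bound of the form (3). By Step 2, each $\lambda_k$ converges to a constant $\lambda_k(F)$ outside events of probability $o(n^{-1})$. So (A13) applies, with the profile
$$p^K=p_*+\sum\lambda_k(F)\,\Theta_k'*\zeta.$$
Its transform vanishes on $\Omega$, whence $\operatorname{var}(p^K)\ge v$.

By density, some member $\Theta$ of the family satisfies (A16). For large $K$ its limiting value of $t_k$ is 1. The weights $\lambda_k(F)$ then sum to 1, and charge only functions whose integral is at most $\int\Theta$. Hence $\operatorname{var}(p^K)<v+\epsilon$, which proves (b).

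*Step 6: Proof of (c).* Since $|y-Y|\le CR$,
$$|1(y>x)-1(Y>x)|\le C\{R/(1+|Y-x|)\}^2.$$
Lemma 1 gives $\operatorname{pr}(y>x)-\operatorname{pr}(Y>x)=O(n^{-1/2})$, uniformly in $x$. By the Berry–Esseen bound, the critical value for $y$ is therefore bounded. Along any subsequence on which it converges, (A13) applies with a translate of $p_0$, whose variance is zero. □

## References

Austern, M. & Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bickel, P. J., Chibisov, D. M. & van Zwet, W. R. (1981). On efficiency of first and second order. *Int. Statist. Rev.* **49**, 169–75.

Breiman, L. (1968). *Probability.* Reading, MA: Addison-Wesley.

Brown, B. M., Hall, P. & Young, G. A. (2001). The smoothed median and the bootstrap. *Biometrika* **88**, 519–34.

Chung, E. & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* **41**, 484–507.

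Goldstein, L. & Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Prob.* **7**, 935–52.

Hodges, J. L. & Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783–801.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* **5**, 278–91.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* Providence, RI: American Mathematical Society.

Martinez-Taboada, D. & Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Ming, J., Ramdas, A., Shen, Y., Wang, R. & Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Romano, J. P. & Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28**, 756–78.

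Schlag, K. H. (2008). A new method for constructing exact tests without making any assumptions. Working paper, Universitat Pompeu Fabra.

Scott, A. D. & Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Statist. Phys.* **118**, 1151–261.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* New York: Wiley.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. 6th Berkeley Symp.* **2**, 583–602.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29**, 1028–45.

Zhu, Y. & Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
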